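\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Global Convergence of Fisher GAN with a Centered Neural Critic\\ and a Natural-Gradient Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher GAN holds the second moment of its critic at one by an augmented Lagrangian. It was proposed as a stable way to train GANs, without an analysis of its dynamics. We show that when the last hidden layer of the critic is centered on the minibatch, training dissipates an explicit energy in which the hidden weights do not appear. We assume smooth bounded features, a generator that takes natural-gradient steps, and data that are realizable at finite relative entropy from the initial generator. Then alternating minibatch SGD with small square-summable steps is stable with high probability, from every initialization with nonzero output bias and for every ratio of learning rates. If the hidden weights are bounded, receive arbitrarily small noise, and give features that separate distributions, the \emph{last iterate} of the generator converges weakly to the data distribution. A tanh critic of any fixed depth and width suffices, even a single neuron. The proof extends to the original GAN, with either of its generator losses. Without centering, the mean flow of Fisher GAN is locally exponentially stable for neural generators under a rank condition, but it can have an attracting cycle.
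\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) \cite{gan} is trained by alternating small updates of a generator and a critic. The convergence argument of \cite[Proposition 2]{gan} makes two idealizations: the generator moves in the space of distributions, and the critic is optimal among all functions at every step. The second one removes the game. A real critic is a finite nonconvex network that lags behind the generator, and this lag can cause oscillation.

Analyses that keep the lag are of three main kinds. Local results \cite{nk,ttur,mgn} start near an equilibrium. Online learning and mean-field methods \cite{grnarova,hlc,de} make the critic's problem concave, by using a shallow critic or a measure over critics, and control averages of the iterates; entropic regularization with separated time scales gives the last iterate \cite{lu}. Hidden convexity \cite{fvp,msgp,svmp} gives last-iterate results under nondegeneracy conditions on the maps from weights to outputs. Good landscapes for the two players separately are not enough \cite{mourrat}.

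Fisher GAN, introduced by Mroueh and Sercu \cite{fisher}, adds a further difficulty. It constrains the second moment of the critic to equal one, with a Lagrange multiplier as a third player. The critic is therefore forbidden to vanish when the generator is correct. The analogous normalization of gradients in WGAN-GP prevents even local convergence in a simple example \cite{mgn}. We know of no convergence theorem for Fisher GAN, although stability was its main purpose.

We prove one in this paper. In the global results we keep the first idealization of \cite{gan}, in the form of natural-gradient steps, and remove the second. Our contributions are:
\begin{enumerate}
\item In Section~\ref{sec:model} we find an energy for Fisher GAN with centered features. The multiplier acts as a Nos\'e--Hoover thermostat, and the logarithm of the critic's output bias records the work done by the thermostat. The remaining term is a dissipation, made effective by the variance of the minibatch.
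\item In Section~\ref{sec:theory} we treat the stochastic algorithm, with smooth bounded features, realizable data and small steps. We prove global stability and last-iterate matching of the learned features (Theorem~\ref{th:stable}). With noise on bounded hidden weights and separating features, we prove weak convergence to the data (Theorem~\ref{th:global}). No width, rank or optimality condition is placed on the critic.
\item We extend these results to the original GAN and to the least-squares critic. For these losses, with weight decay, we also cover singular data, with convergence outside a set of times of density zero (Theorem~\ref{th:other}).
\item In Section~\ref{sec:local} we prove local convergence of the mean flow for the uncentered objective of \cite{fisher} and a neural generator, under a rank condition. Section~\ref{sec:examples} shows that removing the centering, the minibatch or the bias can produce cycles.
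\end{enumerate}

\begin{table}[h]
\centering
\caption{Convergence guarantees for adversarial training.}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Global & Last & Deep finite critic, & Plain gradient steps\\
 & & iterate & no rank condition & for the generator\\
\hline
Optimal critic \cite{gan} & yes & yes & no & no\\
Linearization \cite{nk,mgn} & no & yes & no & yes\\
Online learning \cite{grnarova,hlc} & yes & no & no & no\\
Preconditioned play \cite{msgp,svmp} & yes & yes & no & no\\
\hline
Theorems \ref{th:stable} and \ref{th:global} & yes & yes & yes & no\\
\hline
\end{tabular}
\end{table}

\section{Learning GANs with a Centered Fisher Critic}\label{sec:model}

\subsection{General framework}

We write $Pf=\int f\,dP$. The data distribution on $\cX$ is $P$, and the generated distribution is $Q$.

\textbf{Features.} The hidden layers of the critic compute $\Phi_\omega:\cX\to\R^m$, with weights $\omega\in\R^n$. The last layer is $v\in\R^m$. Put $w=(v,\omega)$ and
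\[
g_w=\langle v,\Phi_\omega\rangle,\qquad \mu_\omega(Q)=Q\Phi_\omega,\qquad
\cE(w,Q)=Pg_w-Qg_w=\langle v,\mu_\omega(P)-\mu_\omega(Q)\rangle .
\]
We use two assumptions.
\begin{itemize}
\item[(F)] $\Phi_\omega(x)$ is measurable in $x$ and $C^2$ in $\omega$. Its norm, and the operator norms of its first two derivatives in $\omega$, are bounded by a constant $B\ge1$.
\item[(F+)] In addition, $\cX$ is a compact metric space, and $\Phi$ is continuous in $x$ and $2\pi$-periodic in each coordinate of $\omega$. If $\mu_\omega(Q)=\mu_\omega(Q')$ for all $\omega$, then $Q=Q'$.
\end{itemize}
Let $d(Q)=\sup_\omega|\mu_\omega(P)-\mu_\omega(Q)|$. Under (F+), compactness shows that $d(Q_k)\to0$ if and only if $Q_k\to P$ weakly; compare \cite{zhang}.

Periodicity is a device for keeping hidden weights bounded. Take any fully connected tanh network on a compact subset of a Euclidean space, and write its hidden weights and biases as $R\sin\omega_i$, with $R>0$ arbitrary. Then (F+) holds. Indeed, the integral of a feature against $Q-Q'$ is real analytic in the weights, so if it vanishes on a cube it vanishes everywhere. Keeping one path of neurons gives all functions $\tanh\circ\dots\circ\tanh(\langle u,x\rangle+c)$, and these separate measures \cite[Theorem 5]{hornik}.

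\textbf{Generator.} Let $G$ be a fixed Markov kernel from a latent space $\cZ$ to $\cX$. The generator is a law $q$ on $\cZ$, and it produces $Q=qG$. For a bounded function $a$ on $\cX$, the \emph{natural-gradient step} of size $t$ is
\begin{equation}\label{eq:tilt}
\mathrm{Tilt}(q,ta)=\frac{e^{tGa}\,q}{q(e^{tGa})}=\arg\max_{q'}\big\{t\,(q'G)a-\KL(q'\|q)\big\}.
\end{equation}
This is the entropic mirror step used in \cite{hlc}. With $\cZ=\cX$ and $G$ the identity, it describes a generator of full capacity. A finite $\cZ$ gives a mixture of fixed generators, and a deterministic $G$ gives a fixed decoder with a trained prior. Realizability means:
\begin{itemize}
\item[(R)] $P=q^\star G$ for some $q^\star$ with $\KL(q^\star\|q_0)<\infty$, where $q_0$ is the initial generator.
\end{itemize}

\textbf{Centered critic.} Let $\hat P$ and $\hat Q$ be the empirical measures of $N$ real and $N$ generated samples, all independent, and let $\hat M=(\hat P+\hat Q)/2$. The critic is $f=b+g_w-\hat Mg_w$, where $b\in\R$ is an output bias. The two statistics of Fisher GAN become
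\[
\hat\cE=\hat Pf-\hat Qf=\hat Pg_w-\hat Qg_w,\qquad
\hat\Omega=\hat Mf^2=b^2+\hat V,\qquad \hat V=\Var_{\hat M}\,g_w .
\]
The objective is the augmented Lagrangian of \cite{fisher},
\begin{equation}\label{eq:alm}
\hat L=\hat\cE+\lambda(1-\hat\Omega)-\frac\rho2(\hat\Omega-1)^2 .
\end{equation}
With $\hat\xi=\lambda+\rho(\hat\Omega-1)$, its gradients are $\nabla_w\hat L=\nabla_w\hat\cE-\hat\xi\,\nabla_w\hat V$ and $\partial_b\hat L=-2\hat\xi b$.

\begin{algorithm}[h]
\caption{Centered Fisher GAN}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\rho,\kappa,\eta>0$, noise level $\sigma\ge0$, batch size $N\ge2$, step sizes $\gamma_k$
\STATE \textbf{Initialize} $q_0$, $w_0$, $\lambda_0$ and $b_0\ne0$
\FOR{$k=0,1,2,\dots$}
\STATE $q_{k+1}\gets\mathrm{Tilt}(q_k,\eta\gamma_kg_{w_k})$
\STATE Draw a fresh minibatch from $P$ and $Q_{k+1}=q_{k+1}G$, and draw $\zeta_k$ uniformly from $\{\pm1\}^n$
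\STATE $w_{k+1}\gets w_k+\gamma_k\nabla_w\hat L+\sigma\sqrt{\gamma_k}\,(0,\zeta_k)$
\STATE $b_{k+1}\gets b_k+\gamma_k\,\partial_b\hat L$
\STATE $\lambda_{k+1}\gets\lambda_k+\kappa\gamma_k(\hat\Omega-1)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg} all minibatch quantities are evaluated at $(w_k,b_k,\lambda_k)$. The steps $\gamma_k>0$ are deterministic, and we always assume
\[
T_K:=\sum_{k<K}\gamma_k\to\infty,\qquad \Gamma:=\sum_k\gamma_k^2<\infty .
\]
The algorithm differs from that of \cite{fisher} by the centering, the generator step and the optional noise. It also takes one critic step per iteration and uses decreasing SGD steps, where \cite{fisher} uses Adam and a constant step for $\lambda$.

\subsection{The energy of the three-player game}

\textbf{A thermostat.} Suppose for intuition that the features are fixed and $G$ is the identity. Then $Q\propto e^{\langle\theta,\Phi\rangle}Q_0$ and $\dot\theta=\eta v$. The generator is a position, the critic is its velocity, and the difference of feature means is a force. The multiplier is a friction coefficient that integrates the deviation of a kinetic energy from one. This is the structure of the Nos\'e--Hoover thermostat \cite{nose,hoover}, which was designed to keep a system moving forever. Related friction laws have been used for minimization \cite{kls}, and feedback control has been used to stabilize GANs \cite{xu,luo}.

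\textbf{Where the energy goes.} A constant critic satisfies the constraint and exerts no force on the generator. Moreover, centering gives $\frac{d}{dt}\log|b|=-2\hat\xi$, so $1/|b|$ plays the part of Nos\'e's scaling variable. This suggests adding Nos\'e's logarithmic term to the usual energy of a bilinear game \cite{mpp}:
\begin{equation}\label{eq:H}
H=\frac1\eta\KL(q^\star\|q)+\frac{|v|^2}2+\frac{b^2}2-\log|b|+\frac{\lambda^2}\kappa\ \ge0 .
\end{equation}
We show in Appendix~\ref{app:proofs} that one iteration changes $H$ by
\[
-2\rho\gamma_k(\hat\Omega-1)^2+\text{a martingale increment}+O(\gamma_k^2).
\]
This identity uses only homogeneity in the last layer, so the nonconvexity in $\omega$ plays no part in it. In expectation,
\[
\E(\hat\Omega-1)^2=(\E\hat\Omega-1)^2+\Var\,\hat V .
\]
The last term comes from squaring a minibatch estimate. When $P$ and $Q$ overlap, it vanishes only for constant critics. It supplies the damping.

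\section{Theory}\label{sec:theory}

Let $H_k$ be the energy after $k$ iterations, and let $\cS$ be the event $\{\sup_kH_k\le H_0+1\}$. On $\cS$ the variables $v_k,b_k,\lambda_k$ stay bounded. By data processing, every set $A$ with $P(A)>0$ also satisfies
\[
\inf_kQ_k(A)\ge\exp\Big(-\frac{\eta(H_0+1)+\log2}{P(A)}\Big),
\]
so the mass of a mode stays bounded away from zero throughout training. All theorems are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Global stability and feature matching]\label{th:stable}
Assume {\rm(F)} and {\rm(R)}. There are $c,C>0$, depending only on $B,N,\rho,\kappa,\eta,H_0$, such that Algorithm~\ref{alg} satisfies the following whenever $\Gamma\le c$.

1) For every $\sigma\ge0$, $\Pr(\cS)\ge1-e^{-c/\Gamma}$.

2) If $\sigma=0$, then almost surely on $\cS$ we have $\nabla_w\cE(w_k,Q_k)\to0$, and
\[
\mu_{\omega_k}(P)-\mu_{\omega_k}(Q_k)\to0,\qquad \Var_P\,g_{w_k}\to0,\qquad b_k\to\mathrm{sign}\,b_0,\qquad\lambda_k\to0 .
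\]

3) If $\sigma=0$, then for every $K$,
\[
\E\Big[\mathbf 1_{\cS}\sum_{k<K}\gamma_k|\nabla_w\cE(w_k,Q_k)|^2\Big]\le C\big(1+\sqrt{T_K}\big).
\]
\end{theorem}

If the first $K$ steps have size of order $K^{-1/2}$, part 3 bounds the average squared feature mismatch by $O(K^{-1/4})$. The dimensions and the architecture enter only through $B$ and $H_0$.

Theorem~\ref{th:stable} matches the features that the critic has learned, and a nonconvex critic may settle on poor ones. However, $H$ does not contain $\omega$. The hidden weights can therefore be perturbed forever at no cost in energy. This gives our main result.

\begin{theorem}[Convergence to the data with a critic of any size]\label{th:global}
Assume {\rm(F+)} and {\rm(R)}, let $\Gamma\le c$ as in Theorem~\ref{th:stable}, and let $\sigma>0$ be arbitrary. Almost surely on $\cS$, hence with probability at least $1-e^{-c/\Gamma}$,
\[
d(Q_k)\to0\qquad\text{and}\qquad Q_k\to P\ \text{ weakly}.
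\]
\end{theorem}

The temperature $\sigma$ is not annealed, and it causes no error in the limit. The critic never has to solve its maximization problem, and it may be arbitrarily slower than the generator.

\textbf{Other critic losses.} Let $\varphi,\psi:\R\to\R$ be $C^2$, with $\varphi''<0$, $\psi''<0$ and $\varphi'(0)=-\psi'(0)=1$. Let $\ell(s)$ be one of the functions
\[
s,\qquad\varphi(s)-\varphi(0),\qquad\psi(0)-\psi(s).
\]
Modify Algorithm~\ref{alg} as follows. Delete $b$ and $\lambda$, tilt the generator by $\eta\gamma_k\,\ell(g_{w_k})$, and use
\[
\hat L=\hat P\varphi(g_w)+\hat Q\psi(g_w)-\tfrac\alpha2|v|^2,\qquad\alpha\ge0 .
\]
The original GAN is $\varphi(s)=\psi(-s)=-2\log(1+e^{-s})$. The second and third choices of $\ell$ are its non-saturating and minimax generator losses. The choice $\varphi(s)=\psi(-s)=s-\lambda s^2/2$ is the least-squares critic, that is, the Fisher Lagrangian with a fixed multiplier $\lambda>0$.

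\begin{theorem}[The original GAN and fixed multipliers]\label{th:other}
For the modified algorithm the following hold.

1) Assume {\rm(F)} and {\rm(R)}, let $\alpha=0$, and put $H=\KL(q^\star\|q)/\eta+|v|^2/2$. Then Theorem~\ref{th:stable} holds without the statements on $b_k$ and $\lambda_k$, with constants depending on $B,\eta,H_0,\varphi,\psi$, and with the bound $C$ in part 3. Under {\rm(F+)}, Theorem~\ref{th:global} holds as well.

2) Assume {\rm(F+)}, $\alpha>0$ and $\sigma>0$. In place of {\rm(R)}, assume that $P$ is a weak limit of measures $qG$ with $\KL(q\|q_0)<\infty$. If $\sup_k\gamma_k$ is small enough, then almost surely
\[
\frac1{T_K}\sum_{k<K}\gamma_k\,d(Q_k)\to0 .
\]
\end{theorem}

If $G$ is the identity and $q_0$ has full support, part 2 applies to \emph{every} $P$ on $\cX$. To see this, approximate $P$ by finitely many atoms, and replace each atom by $q_0$ conditioned on a small ball around it. Note that part 2 averages the errors of individual iterates, so it excludes cycling around $P$. Appendix C of \cite{fisher} argues that a fixed multiplier is unstable. Part 1 shows that this is not so for natural-gradient generators under (F) and (R).

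\section{Uncentered Fisher GAN with a Neural Generator}\label{sec:local}

We now return to the critic $f=b+g_w$ of \cite{fisher}, and let $Q_\theta$ be any smooth parametric generator trained by plain gradient steps. Put $\Omega=(Pf^2+Q_\theta f^2)/2$. The expectation of \eqref{eq:alm} over the minibatch is
\[
\bar L=\cE+\lambda(1-\Omega)-\frac\rho2(\Omega-1)^2-\frac\rho{8N}\big(\Var_Pf^2+\Var_{Q_\theta}f^2\big).
\]
The \emph{mean flow}, which is the small-step limit of the algorithm without weight noise, is
\begin{equation}\label{eq:flow}
(\dot w,\dot b)=\nabla_{w,b}\bar L,\qquad\dot\lambda=\kappa(\E\hat\Omega-1),\qquad\dot\theta=-\eta\nabla_\theta\cE .
\end{equation}

\begin{theorem}[Local convergence]\label{th:local}
Suppose that the moments of $\Phi_\omega$ under $Q_\theta$, up to order four, are $C^3$ in $(\omega,\theta)$. Let $\Theta^\star$ be a $C^2$ manifold on which $Q_\theta=P$. Let $\theta^\star\in\Theta^\star$ and $\omega^\star$ be such that $\Cov_P\Phi_{\omega^\star}$ is positive definite and the kernel of $J=\partial_\theta\mu_{\omega^\star}(Q_\theta)|_{\theta^\star}$ is the tangent space of $\Theta^\star$ at $\theta^\star$.

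Then for all $\rho,\kappa,\eta>0$ and finite $N$, every solution of \eqref{eq:flow} that starts close enough to $(v,b,\lambda,\omega,\theta)=(0,1,0,\omega^\star,\theta^\star)$ converges exponentially to a point with $f\equiv1$, $\lambda=0$ and $Q_\theta=P$.
\end{theorem}

The rank condition and the linearization method follow \cite{nk,mgn}. No density is assumed, so $P$ may lie on a submanifold. The new points are the equilibrium at a constant critic, and the damping provided by the $1/N$ term of $\bar L$.

\section{Counterexamples}\label{sec:examples}

The energy argument uses the centering, the minibatch and the bias. The mean flow can cycle when any one of them is removed.

\begin{proposition}\label{prop}
In each case below there are $P$, $q_0$ and fixed features satisfying {\rm(F)} and {\rm(R)}, and parameters $\rho,\kappa,\eta>0$, for which the mean flow with a natural-gradient generator has a periodic orbit along which $\mu(Q)$ is not constant.

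a) The critic is not centered. Here the orbit is hyperbolic and attracting.

b) The critic is centered and $b\ne0$, but population moments replace minibatch moments.

c) The critic is centered and $N\ge2$ is finite, but $b=0$.
\end{proposition}

The constructions are in Appendix~\ref{app:examples}. In case (a) the sample space has two points, and an open set of initializations fails to converge.

\section{Conclusion}

With a centered critic, Fisher GAN dissipates an energy that does not see the hidden layers. For natural-gradient generators and realizable data, this gives global stability. With separating features and weight noise, it gives last-iterate convergence to the data for a critic of any fixed size. The same method covers the original GAN.

We have not proved global convergence for a generator network trained by backpropagation, where our result is local, and we have not treated Adam. Theorem~\ref{th:global} gives weak convergence without a rate. Whether it holds in the $\chi_2$ distance of \cite{fisher} remains open.

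\newpage
\begin{center}\large\textbf{Supplementary Material}\end{center}
\appendix

\section{Proofs}\label{app:proofs}

We write $\|Q-Q'\|=\sup_{|u|\le1}|Qu-Q'u|$. Constants $c,C$ may change from line to line.

\subsection{Two one-step estimates}

\begin{lemma}[Generator step]\label{lem:tilt}
Let $t>0$ and $2t\|a\|_\infty\le1$. Put $q'=\mathrm{Tilt}(q,ta)$, $Q=qG$ and $Q'=q'G$. Then $q\le e^2q'$, and for every bounded $u$ and every $q^\star$,
\begin{align*}
\KL(q^\star\|q')&\le\KL(q^\star\|q)-t\,(q^\star G-Q)a+t^2\Var_Qa,\\
|Q'u-Qu|&\le2t\,(\Var_Qa)^{1/2}(\Var_Qu)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $y=Ga-Qa$. Then $qy=0$ and $|ty|\le1$, and Jensen's inequality gives $qy^2\le\Var_Qa$. We have $dq'/dq=e^{ty}/Z$ with $1\le Z\le1+t^2qy^2\le e$. This gives $q\le e^2q'$. The first inequality follows from $\KL(q^\star\|q')=\KL(q^\star\|q)-t\,q^\star y+\log Z$.

Next, $\Var_q(dq'/dq)\le q(e^{ty}-1)^2\le4t^2qy^2$, and $Q'u-Qu=\Cov_q(dq'/dq,Gu)$. The second inequality follows from Cauchy--Schwarz.
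\end{proof}

\begin{lemma}[Damping by the minibatch]\label{lem:batch}
Let $g$ be bounded and $N\ge2$. Put $V=\Var_{(P+Q)/2}\,g$ and $\hat V=\Var_{\hat M}\,g$. Then
\[
\E\hat V\le V,\qquad|Pg-Qg|\le2\sqrt V,\qquad\Var\,\hat V\ge\frac{e^{-2\KL(P\|Q)}}{64N^2}\,V^2 .
\]
\end{lemma}

\begin{proof}
Let $s_P=\Var_Pg$, $s_Q=\Var_Qg$ and $s=s_P+s_Q$. Then
\begin{equation}\label{eq:V}
V=\frac s2+\frac{(Pg-Qg)^2}4,\qquad\E\hat V=V-\frac s{4N}.
\end{equation}
This proves the first two claims.

Let $y_1,\dots,y_{2N}$ be the sampled values of $g$, each minus its own expectation. Expanding the squares shows that $\hat V$ is a sum of functions of single $y_i$, minus $\frac1{2N^2}\sum_{i<j}y_iy_j$. The products $y_iy_j$ are orthogonal to each other and to every function of a single variable. Hence
\[
\Var\,\hat V\ge\frac1{4N^4}\Big[\binom N2(s_P^2+s_Q^2)+N^2s_Ps_Q\Big]\ge\frac{s^2}{16N^2}.
\]
Write $P\wedge Q=\beta\nu$, with $\nu$ a probability measure. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that $\beta\ge\frac12e^{-\KL(P\|Q)}$. Since $\beta\nu\le P$, we have $(\nu g-Pg)^2\le s_P/\beta$, and likewise for $Q$. So $(Pg-Qg)^2\le2s/\beta$, and \eqref{eq:V} gives $s\ge\beta V$.
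\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{th:stable}, part 1]
Let $\E_k$ be the conditional expectation given the first $k$ iterations. Note that $Q_{k+1}$ is determined by them. Put
\[
\cE_k=\cE(w_k,Q_k),\qquad\nabla\cE_k=\nabla_w\cE(w_k,Q_k),\qquad V_k=\Var_{(P+Q_{k+1})/2}\,g_{w_k}.
\]
Let $\tau$ be the first $k$ with $H_k>H_0+1$, so that $\cS=\{\tau=\infty\}$. For $k<\tau$, the quantities $|v_k|$, $|b_k|$, $|\lambda_k|$ and $\KL(q^\star\|q_k)$ are at most $C$. So are $\|g_{w_k}\|_\infty$, $\hat\Omega$, $|\hat\xi|$ and $|\nabla_w\hat L|$. Since $\gamma_k\le\sqrt\Gamma$, a small $\Gamma$ ensures that Lemma~\ref{lem:tilt} applies and that $|2\gamma_k\hat\xi|\le\frac12$. In particular $b_k$ keeps its sign.

As $Q_k\le e^2Q_{k+1}$, we have $\Var_{Q_k}g_{w_k}\le2e^2V_k$. Lemma~\ref{lem:tilt} therefore gives
\begin{equation}\label{eq:move}
\|Q_{k+1}-Q_k\|\le C\gamma_k\sqrt{V_k},\qquad|\cE(w_k,Q_{k+1})-\cE_k|\le C\gamma_kV_k .
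\end{equation}

\textbf{The energy inequality.} Homogeneity in $v$ gives $\langle v,\nabla_v\hat\cE\rangle=\hat\cE$ and $\langle v,\nabla_v\hat V\rangle=2\hat V$. Up to errors $C\gamma_k^2$, the five terms of \eqref{eq:H} thus increase by at most
\[
-\gamma_k\cE(w_k,Q_{k+1}),\quad\gamma_k(\hat\cE-2\hat\xi\hat V),\quad-2\gamma_k\hat\xi b_k^2,\quad2\gamma_k\hat\xi,\quad2\gamma_k\lambda_k(\hat\Omega-1).
\]
For the first term we used Lemma~\ref{lem:tilt} and \eqref{eq:move}. For the fourth we used $b_{k+1}=b_k(1-2\gamma_k\hat\xi)$. The terms containing $\hat\xi$ add up to $-2\gamma_k\hat\xi(\hat\Omega-1)$, and $\hat\xi-\lambda_k=\rho(\hat\Omega-1)$. So for $k<\tau$,
\begin{equation}\label{eq:energy}
H_{k+1}\le H_k-2\rho\gamma_k(\hat\Omega_k-1)^2+\gamma_ke_k+C\gamma_k^2,
\end{equation}
where $e_k=\hat\cE-\cE(w_k,Q_{k+1})$ satisfies $|e_k|\le C$ and $\E_ke_k=0$.

By the maximal Azuma--Hoeffding inequality, $\sup_K\sum_{k<K\wedge\tau}\gamma_ke_k\le\frac12$ with probability at least $1-e^{-c/\Gamma}$. If $C\Gamma\le\frac12$, then \eqref{eq:energy} forces $\tau=\infty$ on this event.
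\end{proof}

We record two consequences. First, sum \eqref{eq:energy} up to $K\wedge\tau$, take expectations and use $H\ge0$. For $k<\tau$ we have $\KL(P\|Q_{k+1})\le\KL(q^\star\|q_k)+2\le C$, so Lemma~\ref{lem:batch} gives $\E_k(\hat\Omega_k-1)^2\ge cV_k^2$. Therefore
\begin{equation}\label{eq:diss}
\E\sum_{k<\tau}\gamma_k\Big[(\hat\Omega_k-1)^2+(\E_k\hat\Omega_k-1)^2+V_k^2\Big]\le C .
\end{equation}

Second, $\nabla_w\hat V=2\hat M[(g_w-\hat Mg_w)\nabla_wg_w]$ has norm at most $C\hat V^{1/2}$, so $\E_k|\hat\xi\nabla_w\hat V|\le C\sqrt{V_k}$. With \eqref{eq:move} and Lemma~\ref{lem:batch}, this shows that for $k<\tau$,
\begin{equation}\label{eq:rec}
\begin{gathered}
w_{k+1}=w_k+\gamma_k(\nabla\cE_k+r_k+m_k)+\sigma\sqrt{\gamma_k}\,(0,\zeta_k),\qquad\E_km_k=0,\\
|v_k|+|m_k|+V_k\le C,\qquad|\cE_k|+|r_k|+\gamma_k^{-1}\|Q_{k+1}-Q_k\|\le C\sqrt{V_k}.
\end{gathered}
\end{equation}

\subsection{From dissipation to convergence}

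We study windows of unit duration, as in the ODE method of stochastic approximation \cite{ky}. Define
\[
I_k=\{i\ge k:T_i<T_k+1\},\qquad A_k=\sum_{i\in I_k}\gamma_i\sqrt{V_i}.
\]
Let $u^k$ and $W^k$ be the piecewise linear paths that take the values $w_i-w_k$ and $\sum_{l=k}^{i-1}\sqrt{\gamma_l}\,\zeta_l$ at the times $T_i-T_k$, restricted to $[0,1]$. Put $E^k(u)=\cE(w_k+u,Q_k)$.

\begin{lemma}[Windows without dissipation]\label{lem:window}
Assume {\rm(F)} and \eqref{eq:rec}. Almost surely on $\{\tau=\infty\}$, the following holds for every sequence $k_j\to\infty$ such that $A_{k_j}\to0$ and $\sigma W^{k_j}$ converges uniformly to a path $h$. Along a subsequence, $E^{k_j}\to E$ in $C^1$ on bounded sets and $u^{k_j}\to u$ uniformly, where
\begin{equation}\label{eq:limit}
u(s)=\int_0^s\nabla E(u(t))\,dt+(0,h(s)),\qquad|\nabla E(u(s))|\le C .
\end{equation}
Moreover, $\nabla E(u(s))=0$ on every interval of positive length on which $h$ is constant.
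\end{lemma}

\begin{proof}
The martingale $\sum_{k<K\wedge\tau}\gamma_km_k$ is bounded in $L^2$. We work on the almost sure event that it converges.

By (F), the functions $E^k$ are uniformly bounded in $C^2$ on bounded sets. By \eqref{eq:rec}, the paths $u^k-(0,\sigma W^k)$ are uniformly Lipschitz. The Arzel\`a--Ascoli theorem gives the subsequence.

For $i\in I_k$ we have $\|Q_i-Q_k\|\le CA_k$. So $\cE_i$ and $\nabla\cE_i$ differ from $E^k(w_i-w_k)$ and $\nabla E^k(w_i-w_k)$ by at most $CA_k$. Also $\sum_{i\in I_k}\gamma_i|r_i|\le CA_k$, and the partial sums of $\gamma_im_i$ over $I_k$ tend to zero. Summing \eqref{eq:rec} and passing to the limit in the Riemann sums gives \eqref{eq:limit}.

In the same way, $\int_0^1|E(u(s))|\,ds=\lim_j\sum_{i\in I_{k_j}}\gamma_i|\cE_i|\le\lim_jCA_{k_j}=0$. Thus $E(u(s))\equiv0$. Where $h$ is constant, \eqref{eq:limit} gives $0=\frac d{ds}E(u(s))=|\nabla E(u(s))|^2$.
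\end{proof}

By \eqref{eq:diss} and H\"older's inequality, $A_k\to0$ almost surely on $\cS$.

\begin{proof}[Proof of Theorem~\ref{th:stable}, parts 2 and 3]
Let $\sigma=0$. Lemma~\ref{lem:window} applies to every sequence $k_j\to\infty$, with $h=0$. It gives a subsequence along which $\nabla\cE_{k_j}=\nabla E^{k_j}(0)\to0$. Hence $\nabla\cE_k\to0$. Its $v$-component is $\mu_{\omega_k}(P)-\mu_{\omega_k}(Q_k)$.

Let $a_k$ be either $V_k$ or $|\E_k\hat\Omega_k-1|$. On $\cS$ we have $|a_{k+1}-a_k|\le C(\gamma_k+\gamma_{k+1})$, and almost surely $\sum\gamma_ka_k^2<\infty$. If $a_k\ge2\varepsilon$ at a late index, then $a_i\ge\varepsilon$ for a duration at least $c\varepsilon$. This can happen only finitely often, so $a_k\to0$. Since $\Var_Pg_{w_k}\le2V_k$ and $0\le\E_k\hat\Omega_k-b_k^2\le V_k$, we obtain $\Var_Pg_{w_k}\to0$ and $b_k\to\mathrm{sign}\,b_0$.

By \eqref{eq:diss}, $\sum_{i\in I_k}\gamma_i|\hat\Omega_i-1|\to0$. So over the window $I_k$, the multiplier changes by $o(1)$ and $\log|b|$ changes by $-2\lambda_k+o(1)$. Since $\log|b_k|\to0$, it follows that $\lambda_k\to0$. This proves part 2.

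For part 3, Taylor's formula with \eqref{eq:move} and \eqref{eq:rec} gives, for $k<\tau$,
\begin{equation}\label{eq:ascent}
\begin{aligned}
\E_k\cE_{k+1}&\ge\cE_k-C\gamma_kV_k+\gamma_k\langle\nabla\cE_k,\nabla\cE_k+r_k\rangle-C\gamma_k^2\\
&\ge\cE_k+\tfrac12\gamma_k|\nabla\cE_k|^2-C\gamma_kV_k-C\gamma_k^2 .
\end{aligned}
\end{equation}
Sum over $k<K\wedge\tau$ and take expectations. We have $|\cE_{K\wedge\tau}|\le C$, and $\E\sum_{k<K\wedge\tau}\gamma_kV_k\le C\sqrt{T_K}$ by Cauchy--Schwarz and \eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
We use a noise path that sweeps the weight space and pauses at each point of a net. The noise follows this path closely infinitely often, and Lemma~\ref{lem:window} applies at each pause.

\textbf{The sweeping path.} Fix $\varepsilon>0$ and an $\varepsilon$-net $z_1,\dots,z_L$ of $[0,2\pi]^n$. Let $s_0=\min(1,\varepsilon/C)$, with $C$ from \eqref{eq:limit}. Choose a continuous $h:[0,1]\to\R^n$ with $h(0)=0$ that equals each $z_l$ on some interval of positive length inside $[0,s_0]$. We claim that, almost surely on $\cS$, every sequence $k_j\to\infty$ satisfies
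\begin{equation}\label{eq:sweep}
A_{k_j}\to0\ \text{ and }\ \sigma W^{k_j}\to h\quad\Longrightarrow\quad\liminf_jd(Q_{k_j})\le4B\varepsilon .
\end{equation}
Indeed, pass to the subsequence of Lemma~\ref{lem:window}. The $v$-gradient of $E^k$, at a point with $\omega$-component $z$, is
\[
\delta^k(z)=\mu_{\omega_k+z}(P)-\mu_{\omega_k+z}(Q_k).
\]
This function is periodic and $2B$-Lipschitz, and $\sup_z|\delta^k(z)|=d(Q_k)$. Let $z_l'$ be the $\omega$-component of $u$ at a time in the $l$-th pause. Then $|z_l'-z_l|\le\varepsilon$ by \eqref{eq:limit}, and $\delta^{k_j}(z_l')\to0$ by the lemma. The points $z_l'$ form a $2\varepsilon$-net modulo the period. This proves \eqref{eq:sweep}.

\textbf{The noise follows the path.} Define a deterministic grid by $t_0=0$ and $t_{j+1}=1+\max I_{t_j}$. For an integer $r\ge1$, let
\[
D_j=\{d(Q_{t_j})>5B\varepsilon\},\qquad F_j^r=\{\|\sigma W^{t_j}-h\|_\infty<1/r\}.
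\]
The event $D_j$ is determined by the first $t_j$ iterations. The event $F_j^r$ is independent of these, and is determined by the first $t_{j+1}$ iterations.

Since $\gamma_k\to0$, the invariance principle for triangular arrays shows that $W^{t_j}$ converges in law to Brownian motion. Wiener measure charges every open tube around $h/\sigma$, so $\liminf_j\Pr(F_j^r)>0$. By L\'evy's conditional Borel--Cantelli lemma, almost surely, if $D_j$ occurs infinitely often then so does $D_j\cap F_j^r$, for every $r$. A diagonal choice would then contradict \eqref{eq:sweep} on $\cS$, where $A_k\to0$.

Taking $\varepsilon\to0$ along a sequence gives $d(Q_{t_j})\to0$ almost surely on $\cS$. Finally, $|d(Q_i)-d(Q_{t_j})|\le CA_{t_j}$ for $i\in I_{t_j}$, so the whole sequence converges.
\end{proof}

\subsection{Other losses}

\begin{proof}[Proof of Theorem~\ref{th:other}]
On every bounded interval, strong concavity gives a $c>0$ such that
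\[
s\varphi'(s)+cs^2\le\varphi(s)-\varphi(0)\le s\le\psi(0)-\psi(s)\le-s\psi'(s)-cs^2 .
\]
So for each choice of $\ell$, every $Q$, and every $g$ with values in that interval,
\begin{equation}\label{eq:sector}
P[g\varphi'(g)]+Q[g\psi'(g)]-(P-Q)\ell(g)\le-c\,(Pg^2+Qg^2).
\end{equation}

\textbf{Part 1.} Define $\tau$ as before, write $g=g_{w_k}$, and now put $V_k=\frac12(P+Q_{k+1})g^2$. Let $k<\tau$. Since $|\ell(g)|\le C|g|$, Lemma~\ref{lem:tilt} again gives \eqref{eq:move}. Up to $C\gamma_k^2$, the two terms of $H$ increase by at most
\[
-\gamma_k(P-Q_{k+1})\ell(g)\qquad\text{and}\qquad\gamma_k\big(\hat P[g\varphi'(g)]+\hat Q[g\psi'(g)]\big).
\]
By \eqref{eq:sector},
\[
H_{k+1}\le H_k-c\gamma_kV_k+\gamma_ke_k+C\gamma_k^2,
\]
with bounded martingale differences $e_k$. The bound on $\Pr(\cS)$ follows as before, and $\E\sum_{k<\tau}\gamma_kV_k\le C$.

Since $|\varphi'(g)-1|+|\psi'(g)+1|\le C|g|$, the recursion \eqref{eq:rec} holds. The arguments for $\nabla\cE_k\to0$, for $V_k\to0$ and for Theorem~\ref{th:global} used only \eqref{eq:rec} and $\sum\gamma_kV_k^2<\infty$, so they apply. Summing \eqref{eq:ascent} now gives the bound $C$.

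\textbf{Part 2.} Let $R=\max(|v_0|,4B/\alpha)+1$. We first show that $|v_k|\le R$ for all $k$. On this ball $|\nabla_v\hat L|\le C$, so a small step from $|v_k|\le R-1$ stays in it. If $R-1<|v_k|\le R$, then
\[
\langle v_k,\nabla_v\hat L\rangle\le\hat Pg-\hat Qg-\alpha|v_k|^2\le2B|v_k|-\alpha|v_k|^2\le-\tfrac\alpha2|v_k|^2,
\]
so a small step decreases the norm. Consequently \eqref{eq:rec} holds with $\tau=\infty$ and $V_k=|v_k|^2$, the weight decay being part of $r_k$.

By (F+), the family $\{\ell(g_w):|v|\le R\}$ is compact in $C(\cX)$. So for every $\varepsilon'>0$ there is a $q^\star$ with $\KL(q^\star\|q_0)<\infty$ and $|(P-q^\star G)\ell(g_w)|\le\varepsilon'$ on this family. For the corresponding $H$, the computation of part 1 gives
\[
H_{k+1}\le H_k-\alpha\gamma_k|v_k|^2+\varepsilon'\gamma_k+\gamma_ke_k+C\gamma_k^2 .
\]
The series $\sum\gamma_ke_k$ converges almost surely, $H\ge0$, and $\varepsilon'$ is arbitrary. Hence $T_K^{-1}\sum_{k<K}\gamma_k|v_k|^2\to0$ almost surely. On the grid $t_j$ of the preceding proof, Cauchy--Schwarz then gives $\frac1J\sum_{j<J}A_{t_j}\to0$.

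Fix $\varepsilon$, and define $h$, $D_j$ and $F_j^r$ as in that proof. The implication \eqref{eq:sweep} holds almost surely. The strong law for bounded martingale differences gives
\[
\sum_{j<J}\mathbf 1_{D_j}\big(\mathbf 1_{F_j^r}-\Pr(F_j^r)\big)=o(J).
\]
Suppose that the set of $j$ for which $D_j$ occurs has positive upper density. Then the same is true of $D_j\cap F_j^r$, for every $r$. Infinitely many of these $j$ also have $A_{t_j}<1/r$, and a diagonal choice contradicts \eqref{eq:sweep}. So $D_j$ occurs on a set of density zero. Since $d\le2B$ and $|d(Q_i)-d(Q_{t_j})|\le CA_{t_j}$ on $I_{t_j}$, we get $\limsup_KT_K^{-1}\sum_{k<K}\gamma_kd(Q_k)\le5B\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Local convergence}

\begin{proof}[Proof of Theorem~\ref{th:local}]
We use the generalized principle of linearized stability (\cite{psz}; see also \cite[Appendix A]{mgn}). Let a $C^2$ vector field vanish on a manifold $\mathcal M$. Suppose that at a point of $\mathcal M$ the tangent space has a complement that is invariant under the Jacobian, on which all eigenvalues have negative real part. Then solutions starting near that point converge exponentially to points of $\mathcal M$.

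The field \eqref{eq:flow} vanishes on $\mathcal M=\{v=0,\ b=1,\ \lambda=0,\ \theta\in\Theta^\star\}$, with $\omega$ free. Put
\[
u=(v,b-1),\qquad\vartheta=\theta-\theta^\star,\qquad\Psi=(\Phi_{\omega^\star},1),\qquad\bar\mu=P\Psi,
\]
and let $\bar J$ be $J$ with a zero row appended. To leading order, $\Omega-1=2\langle u,\bar\mu\rangle$, and both variances of $f^2$ equal $4u^\top(\Cov_P\Psi)u$. Also $\cE=-\langle u,\bar J\vartheta\rangle$ to second order, because $\cE$ vanishes identically at $\theta=\theta^\star$. The linearized flow is therefore
\[
\dot u=-\bar J\vartheta-2\lambda\bar\mu-Du,\qquad\dot\vartheta=\eta\bar J^\top u,\qquad\dot\lambda=2\kappa\langle\bar\mu,u\rangle,\qquad\dot\omega=0,
\]
where $D=4\rho\,\bar\mu\bar\mu^\top+\frac{2\rho}N\Cov_P\Psi$. The matrix $D$ is positive definite: if $u^\top Du=0$, its second term forces $v=0$, and its first then forces $b=1$.

The subspace of $(u,\vartheta,\lambda)$ with $\vartheta\perp\ker J$ is an invariant complement of the tangent space of $\mathcal M$. On it,
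\[
\frac d{dt}\Big(|u|^2+\frac{|\vartheta|^2}\eta+\frac{|\lambda|^2}\kappa\Big)=-2u^*Du,
\]
also for complex solutions. An eigenvector whose eigenvalue has nonnegative real part must thus have $u=0$. Then $\bar J\vartheta+2\lambda\bar\mu=0$. The last coordinate gives $\lambda=0$, and then $\vartheta=0$. So there is no such eigenvector.
\end{proof}

\section{Periodic Orbits}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop}]
In all cases $G$ is the identity.

\textbf{(a)} Let $\cX=\{\pm1\}$, let $P$ be uniform, and let $\Phi(x)=1+\varepsilon x$. Write $Q\propto e^{\theta x}$. The generator follows $\dot\theta=\eta\varepsilon v$, and
\[
\cE=-\varepsilon v\tanh\theta,\qquad\hat\Omega=(b+v)^2+2\varepsilon(b+v)v\,\hat Mx+\varepsilon^2v^2 .
\]
Take $\eta=\varepsilon^2$, $\rho=\delta\varepsilon^2$ and $\kappa=\delta^2\varepsilon^4$. Substitute $\theta=\varepsilon y$ and $\lambda=\delta\varepsilon^2l$, and use $\varepsilon^2t$ as time. As $\varepsilon\to0$, the mean flow converges in $C^1$ on compact sets to
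\[
y'=v,\qquad v'=-y-2\delta\xi(b+v),\qquad b'=-2\delta\xi(b+v),\qquad l'=\delta\big((b+v)^2-1\big),
\]
where $\xi=l+(b+v)^2-1$. Put $v=a\cos\phi$ and $y=a\sin\phi$, so that $\phi'=1+O(\delta)$ for $a$ away from zero. Averaging over $\phi$ and dividing by $\delta$ gives
\[
a'=-a\big(l-1+3b^2+\tfrac34a^2\big),\qquad b'=-2b\big(l-1+b^2+\tfrac32a^2\big),\qquad l'=b^2+\tfrac12a^2-1 .
\]
This system has the equilibrium $(a,b,l)=(\sqrt2,0,-\frac12)$. The Jacobian there has the entry $-3$ in the variable $b$, and the block $\left(\begin{smallmatrix}-3&-\sqrt2\\ \sqrt2&0\end{smallmatrix}\right)$ in $(a,l)$. Its eigenvalues are $-1,-2,-3$.

By the averaging theorem \cite[Theorem 4.1.1]{gh}, a hyperbolic sink of the averaged system yields a nearby hyperbolic attracting periodic orbit for small $\delta>0$. Fix such a $\delta$. The orbit persists under small $C^1$ perturbations, hence for small $\varepsilon>0$. Along it $y$ oscillates with amplitude close to $\sqrt2$.

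\textbf{(b)} Let $\cX$ be the unit circle, let $P$ be uniform, and let $\Phi(x)=x$. The law $Q\propto e^{\langle\theta,x\rangle}$ has mean $a(r)\theta/r$, where $r=|\theta|$ and $a$ increases from $0$ to $1$. The centered mean flow is
\[
\dot\theta=\eta v,\qquad\dot v=-a(r)\theta/r-\E[\hat\xi\nabla_v\hat V],\qquad\dot b=-2b\,\E\hat\xi,\qquad\dot\lambda=\kappa(\E\hat\Omega-1).
\]
Without the term $\E[\hat\xi\nabla_v\hat V]$, the first two equations have a uniform circular motion at each radius $r>0$, with $v\perp\theta$ and $|v|^2=ra(r)/\eta$. By rotation invariance, the law of $\hat V$ is constant along this motion.

With population moments, $\hat V=V\le|v|^2$, which is less than $1$ for small $r$. Take $b^2=1-V$ and $\lambda=0$. Then $\hat\Omega=1$ and $\hat\xi=0$, so the circular motion solves all four equations.

\textbf{(c)} Keep the same example, with $b=0$ and finite $N$. By \eqref{eq:V}, $|v|^2/8\le\E\hat V\le|v|^2$. By continuity, some radius gives $\E\hat V=1$, and then $\dot\lambda=0$.

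The term $\E[\hat\xi\nabla_v\hat V]$ is the $v$-gradient of $\E[\lambda\hat V+\frac\rho2(\hat V-1)^2]$. This function is even in $v$, and it is invariant under reflection of $v$ in the axis of $\theta$. Its gradient at $v\perp\theta$ is therefore parallel to $v$. The inner product of the gradient with $v$ is $2\E[\hat\xi\hat V]=2\lambda+2\rho\Var\,\hat V$. So the term vanishes for $\lambda=-\rho\Var\,\hat V$, and the circular motion is again a solution.
\end{proof}

\end{document}
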